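# Sharp Bounds for the Approximate Expected Supremum Representation of Single Boundary Stopping Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single boundary stopping problems with a continuous nondecreasing payoff, and ask how closely the value can be matched, up to a factor uniform in the initial state, by the expected supremum of a nondecreasing function. Let $R$ be the ratio of the supremum of the payoff to its value at the optimal threshold. For linear diffusions with infinite lifetime and for spectrally negative Lévy processes the worst-case factor is $2-1/R$. For Brownian motion its supremum over bounded payoffs is the golden ratio. Our main result is that over all Lévy processes the worst-case factor is $\log R/(\log\log R+O(1))$. Over all Hunt processes with infinite lifetime it is $1+\log R$. We also construct a Lévy jump-diffusion and a single boundary problem with finite value whose unbounded payoff is not majorized by any finite expected supremum of a nondecreasing function.

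## 1 Introduction

A threshold rule is exercised before a given date exactly when the running supremum has reached the threshold by that date. It is therefore natural to seek the value of a single boundary stopping problem in the form
$$V(x)=\mathbb E_x\Big[\sup_{t\le T}f(X_t)\Big],\tag{1}$$
where $T$ is an independent exponential time and $f$ is nonnegative, nondecreasing and upper semicontinuous. Alvarez and Matomäki [1] compute $f$ for linear diffusions, give conditions for its monotonicity, and note that their approach carries over to spectrally negative jump-diffusions. They also show that (1) can fail although a threshold rule is optimal. Our objective is to determine how large this failure can be. We look for the smallest $C$ such that the right-hand side of (1) can be placed between $V$ and $CV$.

Expected supremum representations were developed by Bank and El Karoui [3] and Föllmer and Knispel [9]. If $f$ need not be monotone, they exist in great generality. The monotone form (1) is the one used to verify threshold rules in [7, 13, 15], and increasing logconcave payoffs are known to lead to threshold rules for Lévy processes [6, 12]. For diffusions, Bank and Baumgarten [2] showed that monotonicity of the stopping signal corresponds to a generalized concavity of the payoff. Their paper and [1] are the closest to ours. All these works concern exact solutions, and we know of no earlier quantitative bounds for the case where (1) fails.

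We treat continuous nondecreasing payoffs and processes with infinite lifetime. Our bounds depend on the range $R$ of the payoff over the stopping region. For diffusions and spectrally negative Lévy processes the question reduces to concavification. The classical factor two between a quasi-concave function and its least concave majorant [4, Ch. 2, Prop. 5.10] then applies, and we refine it to the exact constant of each diffusion with natural boundaries.

Upward jumps change the answer. Any spectrally negative Lévy process can be perturbed by rare upward jumps of a single size so that some problem of range $R>e$ requires
$$C\ge\frac{\log R}{\log\log R+1}.$$
Conversely, $C=\log R/(\log\log R-1+o(1))$ suffices for every Lévy process as $R\to\infty$. This beats the bound $1+\log R$ given by the standard maximal inequality for bounded supermartingales (cf. [10]), which we show to be optimal for general Hunt processes. With infinitely many jump sizes and an unbounded payoff, (1) may not even supply a finite upper bound for the value.

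Section two introduces the dynamics, the stopping problem and two auxiliary results. Section three contains the main bounds. Section four treats geometric Brownian motion, general Hunt processes and the example without a finite majorant. Section five concludes.

## 2 Problem Formulation

### 2.1 Underlying stochastic dynamics

Let $X$ be a Hunt process with infinite lifetime on $\mathcal I=(a,b)$. Let $r>0$ and let $T\sim\mathrm{Exp}(r)$ be independent of $X$. Put
$$M_t=\sup_{s\le t}X_s,\qquad \tau_y=\inf\{t\ge0:X_t\ge y\},\qquad h_y(x)=\mathbb E_x[e^{-r\tau_y}].$$
Discounted quantities are taken to vanish at infinite stopping times. By quasi-left-continuity, $\{M_T\ge y\}=\{\tau_y\le T\}$ almost surely, so $h_y(x)=\mathbb P_x[M_T\ge y]$. We use two conditions.

* **(M)** Each $h_y$ is nondecreasing.
* **(C)** There is a continuous, strictly increasing $\psi>0$ with $h_y(x)=\psi(x)/\psi(y)$ for $x\le y$.

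Condition (M) holds for all Lévy processes, and more generally whenever copies of $X$ started from ordered states can be coupled so as to stay ordered. Condition (C) implies (M). It holds for regular diffusions, with $\psi$ the increasing fundamental solution [5, Ch. II].

By a *spectrally negative* Lévy process we mean one that has no upward jumps and whose paths are not nonincreasing. It satisfies (C) with $\psi(x)=e^{\Phi x}$ for some $\Phi>0$ [11, Thm. 3.12].

Let $\mathcal F$ be the class of nondecreasing right-continuous functions $f:\mathcal I\to[0,\infty)$. These are the representing functions of [1]. For $f\in\mathcal F$ write
$$Jf(x)=\mathbb E_x\Big[\sup_{t\le T}f(X_t)\Big]=\mathbb E_x[f(M_T)].$$
The operator $J$ is additive on $\mathcal F$ and $Jf\ge f$. Under (M), $Jf$ is nondecreasing.

### 2.2 The Optimal Stopping Problem and Auxiliary Results

Let $g:\mathcal I\to[0,\infty)$ be continuous and nondecreasing, and put
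$$V(x)=\sup_\tau\mathbb E_x[e^{-r\tau}g(X_\tau)].$$
We speak of a *single boundary problem* if $V$ is finite and there is a $y^*\in\mathcal I$ such that $g(y^*)>0$, the stopping region $\{V=g\}$ equals $\Gamma=[y^*,b)$, and $\tau_{y^*}$ is optimal from every state. The *range* of the problem is $R=\sup g/g(y^*)\in[1,\infty]$.

Our first lemma reduces all comparisons to the stopping region.

**Lemma 2.1.** *Let $f\in\mathcal F$.*

*(A) We have $Jf(x)\ge\mathbb E_x[e^{-r\tau_y}Jf(X_{\tau_y})]$, with equality if $f=0$ on $(a,y)$.*

*In a single boundary problem the following also hold.*

*(B) If $f=0$ on $(a,y)$ and $Jf\le Cg$ on $[y,b)$, then $Jf\le CV$ on $\mathcal I$.*

*(C) If $g\le Jf\le Cg$ on $\Gamma$, then $V\le J(f\mathbf 1_\Gamma)\le CV$ on $\mathcal I$.*

*(D) If $x\in\Gamma$, $y\ge x$ and $\lambda\ge g(x)$, then*
$$h_y(x)\le \frac{g(x)}{g(y)},\qquad J(g\wedge\lambda)(x)\le g(x)\Big(1+\log\frac{\lambda}{g(x)}\Big).$$

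*Proof.* See Appendix A. ∎

The second lemma turns an excessive function into a single boundary problem. All our examples use it.

**Lemma 2.2.** *Let $u>0$ be continuous, nondecreasing and $r$-excessive, and let $y\in\mathcal I$. Assume that $h_y\ge k$ on $(a,y]$, where $k>0$ is continuous and nondecreasing and $k(y)=1$. Then*
$$g(x)=\begin{cases}u(x),&x\ge y,\\ u(y)\,(2k(x)-1)^+,&x<y,\end{cases}$$
*defines a single boundary problem with $y^*=y$ and $V\le u$.*

*Proof.* See Appendix B. ∎

Under (C) we can take $k=\psi/\psi(y)$. If $X$ is a spectrally negative Lévy process plus an independent subordinator, we can take $k(x)=e^{-\Phi(y-x)}$, where $\Phi$ belongs to the spectrally negative part.

## 3 Approximation by an Expected Supremum

### 3.1 Problem Setting

Define the *distortion* of a single boundary problem by
$$\Lambda=\inf\{C:\ V\le Jf\le CV\text{ on }\mathcal I\text{ for some }f\in\mathcal F\}.$$
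If (1) holds, then $\Lambda=1$. By Lemma 2.1(C), it suffices to check the two inequalities on $\Gamma$.

**Problem 3.1.** *(A) How large can $\Lambda$ be for the processes studied in [1]? (B) How large can it be, for a given range $R$, when upward jumps are allowed?*

### 3.2 Processes without Upward Jumps

Under (C), define for $s>0$
$$G(s)=\inf\{\alpha+\beta s:\ \alpha,\beta\ge0,\ \alpha+\beta\psi\ge g\text{ on }\Gamma\}.$$

**Theorem 3.2.** *Assume (C). Consider a single boundary problem with $g/\psi\to0$ at $b$, which is automatic if $R<\infty$. Then*
$$\Lambda=\sup_{x\in\Gamma}\frac{G(\psi(x))}{g(x)}\le2-\frac1R .$$

*Proof.* Since $M_T<b$, we have $\psi(b-)=\infty$. Let $x,z\in\Gamma$ and $t=\psi(z)/\psi(x)$. Monotonicity and Lemma 2.1(D) give
$$g(z)/g(x)\le\min\{\max(1,t),R\}\le1+(1-1/R)t .$$
Hence $G(\psi(x))\le(2-1/R)g(x)$.

The function $G$ is nonnegative, nondecreasing and concave. Since $g/\psi\to0$, we also have $G(s)/s\to0$ as $s\to\infty$. Following the formula in [1, 2], put $f=G(\psi)-\psi\,G'(\psi+)$. This is the intercept of the right tangent of $G$, so $f\in\mathcal F$. Under $\mathbb P_x$ the variable $\psi(M_T)$ has density $\psi(x)/s^2$ on $(\psi(x),\infty)$. Therefore
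$$Jf(x)=-\psi(x)\int_{\psi(x)}^\infty\Big(\frac{G(s)}s\Big)'ds=G(\psi(x)).$$

Conversely, for any $f\in\mathcal F$ the function $Jf$ is a positive mixture of constants and functions $\min(1,\psi/\psi(y))$. If it is finite, it thus equals $F(\psi)$ for a nonnegative, nondecreasing, concave $F$ on $(0,\infty)$. If moreover $Jf\ge g$ on $\Gamma$, the tangents of $F$ are admissible in the definition of $G$, and so $F\ge G$. ∎

Thus the monotonicity conditions on the representing function in [1] can be dropped, for nondecreasing payoffs, at the cost of a factor two. For a given diffusion the exact cost can be computed.

Let $X$ have generator $\mathcal A=\frac12\sigma^2\frac{d^2}{dx^2}+\mu\frac d{dx}$, with continuous coefficients, $\sigma>0$ and natural boundaries. Let $\varphi$ be the decreasing fundamental solution of $\mathcal Au=ru$. Then $\psi(a+)=\varphi(b-)=0$ and $\psi(b-)=\varphi(a+)=\infty$. Denote by
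$$H_z=\alpha_z\psi+\beta_z\varphi$$
the solution with $H_z(z)=1$ and $H_z'(z)=0$. Its coefficients are positive, and it increases on $[z,b)$.

**Theorem 3.3.** *For such a diffusion, the supremum of $\Lambda$ over single boundary problems with bounded payoff is*
$$\Lambda_X=\sup_{z\le x}\frac{1+\alpha_z\psi(x)}{H_z(x)} .$$

*Proof.* The ratio $V/\varphi$ is a nonnegative concave function of $\psi/\varphi\in(0,\infty)$ [8, Sect. 5]. Given $x\in\Gamma$, there is therefore an $H=\alpha\psi+\beta\varphi\ge g$ with $\alpha,\beta\ge0$ and $H(x)=g(x)$. As $g$ is nondecreasing, $H'(x)\ge0$.

If $\beta=0$, then $G(\psi(x))=g(x)$. Otherwise $H(a+)=\infty$, so the minimum $m$ of $H$ over $(a,x]$ is attained at a point $z$ with $H'(z)=0$. Then $H=mH_z$. On $(a,z]$ we have $g\le g(z)\le m$. On $[z,b)$ we have $\beta_z\varphi\le1$. Hence $g\le m(1+\alpha_z\psi)$ everywhere, and Theorem 3.2 gives $\Lambda\le\Lambda_X$.

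For the converse fix $y<z\le x<w$, and put $R=H_z(w)$ and $u=\min\{H_z(\cdot\vee z),R\}$. The function $H_z(\cdot\vee z)$ is $C^1$ and piecewise $C^2$, and $\mathcal A-r$ applied to it is nonpositive. By Itô's formula it is $r$-excessive, and so is $u$. Lemma 2.2 gives a problem with threshold $y$ and range $R$. Concavity of $G$ yields
$$G(\psi(x))\ge1+(R-1)\frac{\psi(x)-\psi(y)}{\psi(w)-\psi(y)} .$$
Let $y\downarrow a$ and use $R\ge\alpha_z\psi(w)$. The supremum of $\Lambda$ over problems of range $R$ is then at least
$$\frac{1+(1-1/R)\,\alpha_z\psi(x)}{H_z(x)}.\tag{2}$$
Letting $w\uparrow b$ completes the proof. ∎

We evaluate $\Lambda_X$ in Section 4.1, where we also deduce from (2) that the bound $2-1/R$ is sharp.

### 3.3 A Lower Bound for Processes with Upward Jumps

We now turn to Problem 3.1(B). Our payoff is a geometric staircase whose steps are slightly longer than the jumps of the process.

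**Theorem 3.4.** *Let $Y$ be a spectrally negative Lévy process, $r>0$ and $R>e$. There are an independent Poisson process $N$, a constant $A>0$, and a single boundary problem of range $R$ for $X=Y+AN$ such that*
$$\Lambda\ge\frac{\log R}{\log\log R+1}.$$
*The payoff is infinitely differentiable except at two points.*

*Proof.* Let $n=\lfloor\log R/\log\log R\rfloor\ge2$ and $q=R^{1/n}$. Then $q\ge\log R$, and so
$$\Big(\frac1{n+1}+\frac1q\Big)^{-1}>\frac{\log R}{\log\log R+1}.\tag{3}$$
Fix $p\in(0,1/q)$ and give $N$ the intensity $\nu$ determined by $\nu/(\nu+r)=p$. Then $\mathbb P[N_T=k]=(1-p)p^k$ and $\nu(q-1)<r$. Dividing the state variable by $A$, we work with $X=N+Y/A$.

*The payoff.* Put $\eta=1/(3n+2)$ and $x_k=k(1+3\eta)$. Take a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,-\eta]$ and $1$ on $[0,\infty)$. Set
$$\phi(x)=\sum_{k=1}^n\chi(x-x_k),\qquad u=q^\phi .$$
Then $1\le u\le R$, and
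$$u=q^k\quad\text{on }[x_k,\,x_k+1+2\eta],\qquad k=0,\dots,n.\tag{4}$$
Since $\phi(x+1)\le\phi(x+1+3\eta)\le\phi(x)+1$, we have
$$\nu\big(u(x+1)-u(x)\big)-ru(x)\le\nu(q-1)-r<0 .$$
The functions $u,u',u''$ are bounded, so the generator of $Y/A$ applied to $u$ tends to zero uniformly as $A\to\infty$. Hence $u$ is $r$-excessive for all large $A$. Lemma 2.2 with $y=0$ gives a single boundary problem of range $R$, with the stated smoothness and with $V=u$ on $[0,\infty)$.

*The distortion.* Suppose that $V\le Jf\le CV$. Then $f\le CR$. Put
$$J_0f(x)=\mathbb E[f(x+N_T)],\qquad \delta=\mathbb P\Big[\sup_{t\le T}|Y_t|>\eta A\Big],\qquad \varepsilon=CR\delta ,$$
where $Y_0=0$. Outside an event of probability $\delta$ we have $|M_T-x-N_T|\le\eta$. Therefore
$$J_0f(x-\eta)-\varepsilon\le Jf(x)\le J_0f(x+\eta)+\varepsilon.\tag{5}$$
Also $J_0f(x)=(1-p)f(x)+pJ_0f(x+1)$. Combining this with (4) and (5) gives, for $0\le k\le n$,
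$$\begin{aligned}q^k\le Jf(x_k)&\le(1-p)f(x_k+\eta)+p\,Jf(x_k+1+2\eta)+2\varepsilon\\&\le(1-p)f(x_k+\eta)+pCq^k+2\varepsilon .\end{aligned}$$
We have $V(1)=1$, and $1-\eta+k\ge x_k+\eta$ for $k\le n$. With $S=\sum_{k=0}^n(pq)^k$ it follows that
$$C+\varepsilon\ge J_0f(1-\eta)\ge\sum_{k=0}^n(1-p)p^kf(x_k+\eta)\ge S(1-pC)-2(n+1)\varepsilon .$$
Consequently,
$$\Lambda\ge\frac S{1+pS+(2n+3)R\delta}.$$
Let $A\to\infty$, so that $\delta\to0$, and then let $p\uparrow1/q$. The right-hand side tends to the left-hand side of (3). Since (3) is strict, suitable $p$ and $A$ exist. ∎

The proof plays two initial states against each other. From the left end of a step, one jump does not increase the payoff, and this forces $f$ to be almost as large as $g$ there. From the state $1$, each of the first $n$ jumps reaches a new step, and each such step then contributes almost $V(1)$ to the expected supremum. The jumps needed are rare, since $\nu<r/(\log R-1)$.

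### 3.4 A Matching Upper Bound

Assume (M), and consider a single boundary problem with $g(y^*)=1$ and $R<\infty$. We build $f$ in layers, starting from the largest payoffs. Put $\Gamma_\lambda=\{x\in\Gamma:g(x)\ge\lambda\}$. Call a triple $(f,\lambda,C)$ *admissible* if

* $f\in\mathcal F$ vanishes outside $\Gamma_\lambda$,
* $Jf\le Cg$ on $\Gamma$,
* $Jf\ge g$ on $\Gamma\cap\{g>\lambda\}$.

**Lemma 3.5.** *Let $(f,\lambda,C)$ be admissible with $C\ge10$, and assume that $B=\{x\in\Gamma:Jf(x)<g(x)\}$ is nonempty. Then there are $s\in[\frac12,1]$ and an admissible triple $(\tilde f,\tilde\lambda,C+s)$ with $\tilde\lambda\le\lambda(C\log C)^{-s}$.*

*Proof.* Lowering $\lambda$ to $\sup_Bg$ preserves admissibility, so assume $\lambda=\sup_Bg$. If $g(x)<\lambda$, then some point of $B$ lies to the right of $x$. Since $Jf$ is nondecreasing,
$$Jf(x)\le\lambda\quad\text{whenever }g(x)<\lambda.\tag{6}$$
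Define
$$\vartheta=\frac1\lambda\inf_{\Gamma_{\lambda/2}}Jf,\qquad s=\max\Big(1-\vartheta,\frac12\Big),\qquad D=\frac C{2\max(\vartheta,1/C)} .$$
As $B$ meets $\Gamma_{\lambda/2}$, we have $0\le\vartheta<1$. Hence $C/2\le D\le C^2/2$. Put
$$\tilde\lambda=\lambda/D,\qquad \Delta=(g\wedge s\lambda)\mathbf 1_{\Gamma_{\tilde\lambda}},\qquad \tilde f=f+\Delta .$$
Then $\tilde f\in\mathcal F$ vanishes outside $\Gamma_{\tilde\lambda}$, and $\Delta\le J\Delta\le s\lambda$.

*The lower inequality.* It suffices to consider $x\in B\cap\Gamma_{\tilde\lambda}$. If $g(x)\le s\lambda$, then $J\tilde f(x)\ge\Delta(x)=g(x)$. Otherwise $x\in\Gamma_{\lambda/2}$, and $J\tilde f(x)\ge(\vartheta+s)\lambda\ge\lambda\ge g(x)$.

*The upper inequality.* By Lemma 2.1(B), it suffices to consider $x\in\Gamma_{\tilde\lambda}$. If $g(x)\ge\lambda$, then $J\tilde f(x)\le Cg(x)+s\lambda\le(C+s)g(x)$. If $\lambda/2\le g(x)<\lambda$, then (6) gives $J\tilde f(x)\le2\lambda\le4g(x)$.

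If $\tilde\lambda\le g(x)<\lambda/2$, then $x$ lies to the left of $\Gamma_{\lambda/2}$. Thus $Jf(x)\le\vartheta\lambda\le\vartheta Dg(x)\le Cg(x)/2$. Moreover, Lemma 2.1(D) and $C\ge10$ give
$$J\Delta(x)\le(1+\log D)g(x)\le\big(1+\log(C^2/2)\big)g(x)\le Cg(x)/2 .$$
So $(\tilde f,\tilde\lambda,C+s)$ is admissible.

*The size of $D$.* Put $\ell=\log(C\log C)$. We must show that $\log D\ge s\ell$. If $\vartheta<1/C$, then $D=C^2/2\ge C\log C$. If $\vartheta>1/2$, then $s=1/2$ and $D^2\ge C^2/4\ge C\log C$. In the remaining case $s=1-\vartheta$, and the inequality $\log(\vartheta\ell)\le\vartheta\ell-1$ yields
$$\log D=\log\frac C2-\log\vartheta\ge\log\frac{eC\ell}2-\vartheta\ell\ge\ell-\vartheta\ell=s\ell .\qquad∎$$

**Theorem 3.6.** *Assume (M). Define $\Theta(R)\ge9$ by $\int_9^{\Theta(R)}\log(c\log c)\,dc=\log R$. Every single boundary problem of range $R<\infty$ satisfies $\Lambda\le\Theta(R)+2$. As $R\to\infty$,*
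$$\Theta(R)+2=\frac{\log R}{\log\log R-1+o(1)} .$$

*Proof.* Normalize $g(y^*)=1$. Start from the admissible triple $(f_0,\lambda_0,C_0)=(0,R,10)$ and apply Lemma 3.5 as long as $B\neq\emptyset$. The levels $\lambda_k$ decrease at least geometrically, while $B\ne\emptyset$ forces $\lambda_k\ge1$. So the procedure ends after some number $K\ge1$ of steps, with $g\le Jf_K\le C_Kg$ on $\Gamma$ and $\lambda_{K-1}\ge1$. Since $C_{k+1}-C_k\le1$,
$$\log R\ge\sum_{k=0}^{K-2}(C_{k+1}-C_k)\log(C_k\log C_k)\ge\int_9^{C_{K-1}-1}\log(c\log c)\,dc .$$
Hence $\Lambda\le C_K\le C_{K-1}+1\le\Theta(R)+2$.

Integration by parts gives $\log R=\Theta\,(\log(\Theta\log\Theta)-1+o(1))$. In particular $\Theta\log\Theta\sim\log R$, and the asymptotic formula follows. ∎

Theorems 3.4 and 3.6 together answer Problem 3.1(B) for Lévy processes.

**Corollary 3.7.** *The supremum of $\Lambda$ over all single boundary problems of range $R$ driven by Lévy processes is*
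$$\frac{\log R}{\log\log R+O(1)}\qquad(R\to\infty).$$
*The same holds for the larger class of processes satisfying (M).*

## 4 Illustrations and Extensions

We give three examples. The first evaluates the diffusion constant of Theorem 3.3. The second shows that Theorem 3.6 fails without (M). The third shows that the representation can fail even as an upper bound at a single state.

### 4.1 Geometric Brownian Motion

Let $X$ be a geometric Brownian motion with $\psi(x)=x^\kappa$ and $\varphi(x)=x^{-\theta}$, where $\kappa,\theta>0$.

**Proposition 4.1.** *The constant $\Lambda_X$ is the unique root $C\in(1,2)$ of $C^\kappa(C-1)^\theta=1$.*

*Proof.* By scaling we may take $z=1$ in Theorem 3.3. With $\omega=\theta/(\kappa+\theta)$ we have $H_1(x)=\omega x^\kappa+(1-\omega)x^{-\theta}$. For $C>1$, the inequality $1+\omega x^\kappa\le CH_1(x)$ reads
$$\omega(C-1)x^\kappa+(1-\omega)Cx^{-\theta}\ge1 .$$
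By the weighted inequality of arithmetic and geometric means, the minimum of the left-hand side is $(C-1)^\omega C^{1-\omega}$. It is attained where $x^{\kappa+\theta}=C/(C-1)>1$. ∎

Distortion is invariant under increasing homeomorphisms of the state space. Driftless Brownian motion corresponds to $\kappa=\theta$, so its constant is $(1+\sqrt5)/2$ for every $r$. For the parameters $\kappa=2$, $\theta=4$ of Figure 1 in [1], the constant is approximately $1.755$.

Taking $x=z$ in (2) gives the lower bound $1+\omega(1-1/R)$. Letting $\theta/\kappa\to\infty$ shows that $2-1/R$ is sharp for every $R$, already among Brownian motions with drift.

### 4.2 General Hunt Processes

**Proposition 4.2.** *Let $1<R<\infty$. The supremum of $\Lambda$ over all single boundary problems of range $R$, without assumption (M), is $1+\log R$.*

*Proof.* The upper bound follows from Lemma 2.1(C) and (D) with $f=g$.

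For the lower bound let $q=R^{1/n}$ and $\nu=r/(q-1)$. On $(-\infty,0)$, let $X$ move to the right at unit speed. At $j\in\{0,\dots,n-1\}$, let it wait for an $\mathrm{Exp}(\nu)$ time and then jump to $j+1$. Let all other states be absorbing. The function $u(x)=q^{(x\vee0)\wedge n}$ is $r$-excessive, and Lemma 2.2 applies with $y=0$ and $k(x)=e^{rx}$.

If $Jf\ge V$, then $f\ge u$ at the absorbing states. By right-continuity, $f\ge u$ on $[0,\infty)$. We have $V(0)=1$, whereas
$$Jf(0)\ge1+\sum_{j=1}^n(q^j-q^{j-1})q^{-j}=1+n(1-R^{-1/n})\longrightarrow1+\log R .\qquad∎$$

Thus the naive choice $f=g$ is optimal in the worst case over Hunt processes. Condition (M) gains a factor asymptotic to $\log\log R$.

### 4.3 A Jump-diffusion without a Finite Majorant

Any $f\in\mathcal F$ with $Jf\ge g$ certifies that $V\le Jf$, because $Jf$ is $r$-excessive [7, Lemma 2.2]. Theorem 3.4 leaves open whether such a certificate can be accurate at one chosen state. It also lets the process depend on $R$. Our last example settles both points.

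**Theorem 4.3.** *Let $Y$ be a spectrally negative Lévy process and $r>0$. There is an independent compound Poisson process $P$, with positive jumps and arbitrarily small intensity, such that the following hold for $X=Y+P$.*

*(A) The ratio $\inf\{Jf(0):f\in\mathcal F,\ Jf\ge g\}/V(0)$ is unbounded over single boundary problems with bounded payoff.*

*(B) There is a single boundary problem for which $f\in\mathcal F$ and $Jf\ge g$ imply $Jf\equiv\infty$.*

The process $P$ is a sum of blocks. For an integer $n\ge10$ put
$$\eta=\frac1{10(n+1)},\quad \delta=n^{-2},\quad \gamma=n^{-3},\quad p=n^{-5},\quad q=\frac1{p(1+\delta)} .$$
Let $p_1=p$, and let $p_j=\gamma p^j$ for $2\le j\le n+1$. Then
$$\sum_jp_jq^j\le pq(1+n\gamma)=1.\tag{7}$$
Let $P^{(n)}$ be the compound Poisson process with jumps of size $j-4\eta$ at rate $\nu_j=rp_j/(1-\sum_ip_i)$. Its total intensity $\nu$ tends to zero as $n\to\infty$, and $\nu_j/(r+\nu)=p_j$.

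Define a continuous function $g_n$ as follows. It vanishes on $(-\infty,1-3\eta]$. It equals $q^{k+1}$ on $[k-2\eta,\,k+1-3\eta]$ for $k=1,\dots,n$. It is linear in the gaps and constant to the right of the last interval.

**Lemma 4.4.** *Let $n\ge10$, and let $Y'$ be a Lévy process whose upward jumps are bounded. There are $A,\rho>0$ with the following property. If $Z$ is a compound Poisson process of intensity at most $\rho$, and $X=Y'+AP^{(n)}+Z$ with independent summands, then:*

*(i) $\sup_\tau\mathbb E_0[e^{-r\tau}g_n(X_\tau/A)]\le2$;*

*(ii) if $f\in\mathcal F$ and $w(x):=\mathbb E_x[f(X_T)]\ge g_n(x/A)$ for all $x$, then $w(0)\ge n/2$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 4.3.* Fix $\rho_0>0$. Inductively, choose $n_m\ge10\cdot4^m$ so large that the intensity of $P^{(n_m)}$ is at most $2^{-m}\min(\rho_0,\dots,\rho_{m-1})$. Then take $A_m,\rho_m$ from Lemma 4.4 with $Y'=Y+\sum_{l<m}A_lP^{(n_l)}$. With independent blocks, $P=\sum_mA_mP^{(n_m)}$ has intensity at most $\rho_0$. The lemma applies to $X=Y+P$ and $\bar g_m=g_{n_m}(\cdot/A_m)$ for every $m$.

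By the Wiener–Hopf factorization, $M_T$ and $M_T-X_T$ are independent [11, Thm. 6.16]. Choose $c>0$ with $\mathbb P[M_T-X_T\le c]\ge1/2$. For $f\in\mathcal F$, the function $w(x)=\mathbb E_x[2f(X_T+c)]$ then satisfies
$$Jf(x)\le w(x)\le2Jf(x+c).$$
Since $h_y(x)\ge e^{-\Phi(y-x)}$ for $x\le y$, Lemma 2.1(A) gives $Jf(0)\ge e^{-\Phi c}Jf(c)$. By Lemma 4.4(ii),
$$Jf\ge\bar g_m\quad\Longrightarrow\quad Jf(0)\ge e^{-\Phi c}\,n_m/4.\tag{8}$$

Let $v_m$ be the value function for the payoff $\bar g_m$. It is positive and bounded, and by spatial homogeneity it is nondecreasing and Lipschitz. As the value for a continuous nonnegative payoff, it is $r$-excessive [14, Ch. 3]. By Lemma 4.4(i), $v_m(0)\le2$. Apply Lemma 2.2 to $v_m$ with $y=0$. The resulting payoff dominates $\bar g_m$, so (8) proves (A).

For $x\ge0$, excessivity gives $v_m(x)\le v_m(0)/h_x(0)\le2e^{\Phi x}$. Hence $v=\sum_m2^{-m}v_m$ converges locally uniformly, and it is continuous, nondecreasing and $r$-excessive. Apply Lemma 2.2 to $v$ with $y=0$. The resulting payoff $g$ dominates every $2^{-m}\bar g_m$. If $Jf\ge g$, then (8) gives $Jf(0)\ge2^{-m}e^{-\Phi c}n_m/4$ for all $m$, so $Jf(0)=\infty$. Finally, $Jf(x)\ge h_0(x)Jf(0)=\infty$ for every $x$. ∎

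In (B) the value is finite and a threshold rule is optimal, but the payoff is unbounded. We do not claim that it satisfies the condition $\mathbb E_x[\sup_te^{-rt}g(X_t)]<\infty$ imposed in [1, 7]. All our other examples have bounded payoffs and do satisfy it.

## 5 Conclusions

We measured the distance from the value of a single boundary problem with continuous nondecreasing payoff to the class of monotone expected suprema. For range $R$, the worst case is $2-1/R$ under (C), $\log R/(\log\log R+O(1))$ under (M), and $1+\log R$ in general. The representation of [1] therefore always holds up to a universal constant for bounded payoffs under (C), and no such constant exists for Lévy processes with upward jumps.

Two questions remain open. Our bounds place the $O(1)$ term in Corollary 3.7 asymptotically in $[-1,1]$ without identifying it. It would also be of interest to characterize the individual Lévy processes whose distortion is bounded over all payoffs.

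## Appendix A. Proof of Lemma 2.1

(A) By the strong Markov property and the lack of memory of $T$,
$$\mathbb E_x[e^{-r\tau_y}Jf(X_{\tau_y})]=\mathbb E_x\Big[\sup_{\tau_y\le t\le T}f(X_t);\ \tau_y\le T\Big].$$
This is at most $Jf(x)$, with equality if $f$ vanishes below $y$.

(B) By (A), $Jf(x)\le C\,\mathbb E_x[e^{-r\tau_y}g(X_{\tau_y})]\le CV(x)$.

(C) On $\Gamma$ we have $J(f\mathbf 1_\Gamma)=Jf$. Apply (A) to $f\mathbf 1_\Gamma$ with $y=y^*$ and use the optimality of $\tau_{y^*}$.

(D) We have $g(x)=V(x)\ge g(y)h_y(x)$. By continuity of $g$, this gives $\mathbb P_x[g(M_T)\ge t]\le g(x)/t$ for $t>g(x)$. Integrating over $t\in(g(x),\lambda)$ proves the second claim. ∎

## Appendix B. Proof of Lemma 2.2

The process $e^{-rt}u(X_t)$ is a nonnegative right-continuous supermartingale. Hence $U(x):=\mathbb E_x[e^{-r\tau_y}u(X_{\tau_y})]\le u(x)$. On $[y,b)$ we have $U=g$. On $(a,y)$ we have $0<k\le h_y<1$, so $U\ge u(y)k>g$.

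For a stopping time $\tau$, put $\tau'=\inf\{t\ge\tau:X_t\ge y\}\ge\tau_y$. The strong Markov property and optional sampling give
$$\mathbb E_x[e^{-r\tau}g(X_\tau)]\le\mathbb E_x[e^{-r\tau}U(X_\tau)]=\mathbb E_x[e^{-r\tau'}u(X_{\tau'})]\le U(x).$$
Equality holds for $\tau=\tau_y$. Thus $V=U$ and $\{V=g\}=[y,b)$. ∎

## Appendix C. Proof of Lemma 4.4

Let $\overline Y$ and $\underline Y$ be the supremum and infimum of $Y'/A$ over $[0,T]$, with $Y'_0=0$, and put $K=2/p$. The upward jumps of $Y'$ are bounded, so $\log\mathbb E[e^{\zeta Y'_1}]\le r$ for some $\zeta>0$. The maximal inequality gives $\mathbb P[\overline Y\ge t]\le e^{-\zeta At}$. We can therefore fix $A$ so large that
$$\mathbb P[\underline Y<-\eta]\le\frac\delta2,\qquad \mathbb P[\overline Y>\eta]\le\frac{q^{-n-1}}2,\qquad \mathbb E\big[K^{2\overline Y+1};\ \overline Y>\eta\big]\le\delta.\tag{9}$$
Put $\rho=rq^{-n-1}/2$, and note that $\rho\le r\delta/2$. From now on the state variable is divided by $A$.

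(i) Give a jump of $P^{(n)}$ of size $j-4\eta$ the label $j$, and let $L_t$ be the sum of the labels up to time $t$. By (7), $\sum_j\nu_j(q^j-1)\le r$, so $e^{-rt}q^{L_t}$ is a supermartingale.

With probability at least $1-q^{-n-1}$, we have $\overline Y\le\eta$ and $Z$ does not jump before $T$. On this event, for $t\le T$, either $L_t=0$ and $X_t\le\eta$, or $L_t\ge1$ and $X_t\le L_t-3\eta$. In both cases $g_n(X_t)\le q^{L_t}$. Since $g_n\le q^{n+1}$,
$$\mathbb E_0[e^{-r\tau}g_n(X_\tau)]=\mathbb E_0[g_n(X_\tau);\ \tau\le T]\le\mathbb E[e^{-r\tau}q^{L_\tau}]+1\le2 .$$

(ii) Suppose that $w(0)<n/2$. Let $S$ be the minimum of $T$ and the first jump times of $P^{(n)}$ and $Z$. Which of these exponential clocks rings first is independent of $(S,Y')$. Conditioning at $S$ gives
$$w(x)=F(x)+c_0\sum_jp_j\,\mathbb E\big[w(x+j-4\eta+Y'_S/A)\big].$$
Here $c_0=(r+\nu)/(r+\nu+\nu_Z)\in[1-\delta/2,1]$, where $\nu_Z$ is the intensity of $Z$, and
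$$F(x)=\mathbb E_0\big[f(x+X_T);\ S\text{ is not a jump time of }P^{(n)}\big].$$
Both $F$ and $w$ are nonnegative and nondecreasing. Since $S\le T$, the first bound in (9) gives
$$w(x)\ge F(x)+(1-\delta)\sum_jp_j\,w(x+j-5\eta).\tag{10}$$
In particular $w(x+\frac12)\le Kw(x)$. So $w$ is finite, and $w(x+t)\le K^{2t+1}w(x)$ for $t\ge0$. The third bound in (9) now gives
$$w(x)\le F(x)+(1+\delta)\sum_jp_j\,w(x+j-3\eta).\tag{11}$$

We have $i(1-5\eta)\ge i-1$ for $i\le2n+2$. Iterating (10) with only the term $j=1$ of the sum therefore yields
$$w(i-1)\le\frac{w(0)}{((1-\delta)p)^{i}}\quad(1\le i\le2n+2),\qquad w(0)\ge\sum_{k=1}^n((1-\delta)p)^{k+1}F(k).\tag{12}$$
For $1\le k\le n$, the term $j=k+1$ of (10) at $x=0$ yields
$$w(k+1-5\eta)\le\frac{w(0)}{(1-\delta)\gamma p^{k+1}}.\tag{13}$$

Apply (11) at $x=k-2\eta$, where $w\ge q^{k+1}$:
$$q^{k+1}\le F(k)+(1+\delta)\Big(p\,w(k+1-5\eta)+\sum_{j=2}^{n+1}\gamma p^j\,w(k+j)\Big).$$
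Multiply by $p^{k+1}$ and insert (13) and the first part of (12). Since $p/\gamma=n\gamma=\delta$, we obtain
$$p^{k+1}F(k)\ge(1+\delta)^{-n-1}-\frac{2\delta(1+\delta)}{(1-\delta)^{2n+2}}\,w(0).$$
For $n\ge10$, Bernoulli's inequality gives $(1+\delta)^{-n-1}\ge(1-\delta)^{n+1}\ge0.89$ and $(1-\delta)^{2n+2}\ge0.78$. Hence
$$p^{k+1}F(k)\ge0.89-2.6\,w(0)/n^2\ge3/4 .$$
The second part of (12) then gives $w(0)\ge0.89\cdot\frac34\,n>n/2$, a contradiction. ∎
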